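# Dynamic Submodular Maximization Under Matroid Contractions

Claude

*Autonomous unpublished manuscript*

## Abstract

Fully dynamic algorithms for submodular maximization let elements come and go, but keep the matroid fixed. Deletion is one of the two minor operations on a matroid, and this paper studies the other one, contraction. For monotone functions, we show that permanent contractions are harmless: a $(0.3178-\varepsilon)$-approximation can still be maintained with $\tilde O_\varepsilon(k^3)$ amortized queries, where $k$ bounds the current rank. If contractions can be undone, no constant ratio survives. For partition matroids and every $1\le s\le k$, the best ratio achievable with $n^{1-1/s}\,\mathrm{poly}(k)$ queries per update is $\Theta(\sqrt{s/k})$. For general matroids, the best ratio with $n^{o(1)}$ value queries is $\Theta(1/k)$. Our hard function also shows that a constant approximation in one pass over insertions and deletions needs $n^{1-o(1)}$ bits, even under a cardinality constraint.

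## Introduction

Many selection problems ask for a set of large submodular value that is independent in a matroid. The matroid describes the available resources, such as the number of positions reserved for each category of items.

In the fully dynamic model, items are inserted and deleted, and a good solution must be maintained with few oracle queries per update. Gao, Zhang, and Zhang (2026) reach the ratio $0.3178-\varepsilon$ by maintaining the streaming algorithm of Feldman et al. (2022) in a leveled data structure. Their procedure PICK rejects an element when it is spanned by certain independent sets, and the structure relies on such a rejection remaining valid.

This leads to our question: *what happens if the matroid is contracted as well?* A contraction consumes a resource. In a partition matroid, for example, it lowers one capacity. A contraction can only enlarge spans, so it preserves the rejections of PICK, although it may destroy the accepted sets. Undoing a contraction has the opposite effect. We show that this asymmetry is inherent in the problem.

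**Our Contributions.** All results concern monotone functions on $n$ elements.

1. For every matroid, the ratio $0.3178-\varepsilon$ can be maintained under insertions, deletions and contractions (Theorem 3).
2. When contracted elements can also be *restored*, we determine the trade-off between ratio and update time for partition matroids (Theorems 8 and 14). With $n^{1-1/s}\mathrm{poly}(k)$ queries per update, the best ratio lies between $\frac1{45}\sqrt{s/k}$ and $7\sqrt{(s+1)/k}$.
3. For binary matroids with restorations, the ratio $12/k$ already needs polynomially many value queries per update (Theorem 15). The best feasible singleton gives $1/k$ with one value query per insertion.
4. The dynamic structure stores every live element, unlike the streaming algorithm it simulates. We prove that almost linear memory is necessary for any constant ratio (Theorem 16).

| changes to the matroid | matroid | ratio | amortized queries | reference |
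|---|---|---|---|---|
| none | general | $0.3178-\varepsilon$ | $\tilde O_\varepsilon(k^3)$ | Gao et al. (2026) |
| none | general | $0.25-\varepsilon$ | $\mathrm{poly}(\log n,1/\varepsilon)$ | Banihashem et al. (2026) |
| contract | general | $0.3178-\varepsilon$ | $\tilde O_\varepsilon(k^3)$ | **this paper** |
| contract, restore | partition | $\frac1{45}\sqrt{s/k}$ | $n^{1-1/s}\mathrm{poly}(k)$ | **this paper** |
| contract, restore | partition | $7\sqrt{s/k}$ | $\Omega(n^{1-1/s}/k^5)$ | **this paper** |
| contract, restore | binary | $12/k$ | $\Omega(n^{1/8}/k^4)$ | **this paper** |

Table 1: Previous and new bounds. The third row hides factors of $\log n$, while the first does not.

**Related Work.** Dütting et al. (2023) and Banihashem et al. (2024) gave the first fully dynamic algorithms for a fixed matroid, with ratio $1/4-\varepsilon$. Banihashem et al. (2026) made the update time polylogarithmic. Chen and Peng (2022) showed that beating $1/2$ takes polynomial update time. The closest model to ours is that of Do and Neumann (2021), who analyze an evolutionary algorithm under changing partition capacities. Their bounds on the time to adapt are at least linear in $n$. We know of no earlier sublinear algorithm or lower bound for changing capacities.

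For streams with deletions, Hajiaghayi, Mittal, and Monemizadeh (2026) show that a constant ratio under a partition matroid needs $\Omega(\log\log k)$ passes with $k\,\mathrm{polylog}(n)$ bits. One-pass bounds for matching (Dark and Konrad 2020) reach about $k^2$ bits. Our one-pass bound is almost linear in $n$ even when $k$ is much smaller than $n$.

Our first algorithm combines sample-and-prune (Kumar et al. 2013) with a geometric rebuilding schedule (Lattanzi et al. 2020; Dütting et al. 2023). Our hard functions adapt the truncated expander construction of Balcan and Harvey (2011). A barrier near $1/\sqrt k$ is also known for composable coresets (Indyk et al. 2014). There each part is summarized in isolation, whereas our algorithms may query all parts jointly at any time.

## Preliminaries

**Submodular Functions.** Throughout, $f:2^{\mathcal N}\to\mathbb R_{\ge0}$ is monotone and submodular, $f(\emptyset)=0$, and $n=|\mathcal N|$. We write $f(X\mid S)=f(X\cup S)-f(S)$. The multilinear extension is $F(a)=\mathbb E[f(\mathcal R(a))]$, where $\mathcal R(a)$ contains each $u$ independently with probability $a_u$.

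**Dynamic Model.** A matroid $\mathcal M$ is defined on $\mathcal N\cup\mathcal Z$, where the elements of $\mathcal Z$ are called *switches*. An update inserts or deletes an element of the live set $\mathcal N_t\subseteq\mathcal N$, or it *contracts* or *restores* a switch. Let $C_t$ be the set of contracted switches. Both sets start empty.

The feasible sets at time $t$ are the independent sets of $\mathcal M_t=(\mathcal M/C_t)|\mathcal N_t$, that is, the sets $S\subseteq\mathcal N_t$ with $\mathrm{rank}(S\cup C_t)=\mathrm{rank}(C_t)+|S|$. To contract an element of $\mathcal N$, delete it and contract a parallel switch.

The algorithm knows a bound $k$ on the rank of every $\mathcal M_t$. It has a value oracle for $f$ and a membership oracle for $\mathcal M_t$. The updates are fixed in advance. The algorithm has ratio $\gamma$ if its feasible output satisfies $\mathbb E f(S_t)\ge\gamma f(\mathrm{OPT}_t)$ for every $t$.

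**PICK and PACK.** Let $\varepsilon\le0.1$, let $\alpha>0$ solve $e^\alpha=\alpha+2$, and let $\tau$ be a guess of the optimal value. A *state* consists of a vector $a$ and independent sets $A_j$ for $\lfloor\log_{1+\varepsilon}(\varepsilon\tau/k)\rfloor\le j\le\lceil\log_{1+\varepsilon}\tau\rceil$. Initially $a=0$ and all $A_j$ are empty.

PICK rejects $u$ if $f(u)\notin[\varepsilon\tau/k,\tau]$. Otherwise it computes $d=\partial_uF(a)$. For each $j$ such that $(1+\varepsilon)^j\le d$ and $A_j+u$ is independent, it adds $u$ to $A_j$ and raises $a_u$ by $\varepsilon(1+\varepsilon)^j/(\alpha d)$. It *accepts* $u$ if the state changed. A state contains at most $T=O(\varepsilon^{-1}k\log(k/\varepsilon))$ elements.

PACK rounds a state to a random independent set, using $\tilde O_\varepsilon(k^2)$ membership queries and no value queries.

**Theorem 1** (Gao, Zhang, and Zhang 2026, Theorem 6, after Feldman et al. 2022)**.** *Let $f(\mathrm{OPT})\le\tau\le(1+\varepsilon)f(\mathrm{OPT})$. Applying* PICK *once to each element, in any order, and then applying* PACK *gives a set of expected value at least $(0.3178-O(\varepsilon))f(\mathrm{OPT})$.*

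**Leveling.** We also use the structure of Banihashem et al. (2024), in the following generic form.

**Lemma 2.** *Suppose a deterministic rule accepts or rejects an element given the sequence of previous picks, and allows at most $T'$ picks. Under insertions and deletions, $O(T'^2)$ expected calls per update suffice to maintain live picks $u_1,u_2,\dots$ such that each is accepted after its predecessors, and every other live element is rejected after some prefix.*

*Proof.* Fix a random order of the elements. Let $R_1$ contain the live elements accepted after the empty sequence. Let $u_i$ be the first element of $R_i$, and let $R_{i+1}$ contain the elements of $R_i-u_i$ accepted after $u_1,\dots,u_i$. Given the earlier picks, $u_i$ is uniform in $R_i$.

An update of $v$ costs $O(T')$ calls unless $v=u_i$ in the structure that contains $v$. In that case, rebuilding from level $i$ costs $O(T'|R_i|)$ calls. Given the earlier picks, this has probability at most $1/|R_i|$. Summing over $i$ proves the bound. □

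## Dynamic Algorithm for Permanent Contractions

In this section switches are never restored. The argument of Lemma 2 does not cover contractions, because one contraction can invalidate the first pick with certainty. We therefore draw picks from samples that stay fixed across rebuilds, and pay for each rebuild with a drop in the rank of a sample.

**Dynamic Data Structure.** Fix $\tau$. Let $H=\lceil\log_2n\rceil$ and $\pi_h=2^{h-H}$. Each element $v$ receives a permanent independent label $\lambda(v)\in\{0,\dots,H\}$ with $\Pr[\lambda(v)\le h]=\pi_h$. Put $Q_h=\{v:\lambda(v)\le h\}$. Level $h$ stores a candidate set $R_h$ and a state $\Gamma_h$. The initial state is denoted by $\Gamma_{-1}$.

```
Algorithm 1: BUILD(h)
  Γ_h ← Γ_{h−1};  R_{h+1} ← ∅
  for v in R_h, in a fixed order:
      if PICK rejects v in state Γ_h:  discard v
      else if λ(v) ≤ h:                adopt v (Γ_h ← the new state)
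      else:                            postpone v (add v to R_{h+1})
  if h < H: BUILD(h+1)

Algorithm 2: the t-th update
  h ← the least level such that 2^(H−h) divides t
  insertion of v:  add v to R_0, …, R_λ(v);  h ← min(h, λ(v))
  deletion of v:   remove v from every R_i;  h ← min(h, λ(v))
  contraction:     for each i such that some A_j of Γ_i is now dependent:
                       h ← min(h, i)
  BUILD(h)
```

A contraction update may contract several switches at once. The output is PACK$(\Gamma_H)$. Inside PICK, we replace $d$ by $\eta=\varepsilon\tau/(8k)$ plus the mean of $O(\varepsilon^{-2}k^2\log(n/\varepsilon))$ fresh samples of $f(u\mid\mathcal R(a))$.

**Removing the Guess.** We keep one copy of the structure, with its own update counter, for each power $\tau$ of $1+\varepsilon/2$. An element $v$ is sent only to the copies with $f(v)\in[\varepsilon\tau/k,\tau]$. Just before a copy is used, it receives all contractions since its last use as one update.

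Let $w^*$ be the largest value of a feasible singleton. Loops remain loops, so a heap maintains $w^*$ with $O(1)$ amortized queries. We return the best output among the copies with $\tau\in[w^*,2kw^*]$. Each update thus causes $O(\varepsilon^{-1}\log(k/\varepsilon))$ updates to copies, and these do not depend on the random choices.

**Theorem 3.** *Under insertions, deletions and contractions in any matroid, this algorithm has ratio $0.3178-O(\varepsilon)$ and makes $k^3\,\mathrm{poly}(\log n,1/\varepsilon)$ expected amortized queries.*

The proof occupies the next section.

## Analysis

**Maintaining Invariants.** We consider one copy and count only its updates. Every $v\in R_h$ has $\lambda(v)\ge h$. Hence $v$ can be adopted only at level $\lambda(v)$, which is rebuilt when $v$ is deleted. After every update, the sets of $\Gamma_h$ are therefore independent subsets of $Q_h\cap\mathcal N_t$.

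**Lemma 4.** *After every update, $\Gamma_H$ is the result of applying* PICK *under $\mathcal M_t$ once to each live element, in some order, with previously computed estimates of the derivatives.*

*Proof.* For a live $v$ in this copy, let $h(v)$ be the last level whose candidate set contains $v$. By induction over the updates, the latest build of level $h(v)$ discarded or adopted $v$. Also, the latest build of each level $h$ started from the present $\Gamma_{h-1}$.

Order the elements by $h(v)$, then by scanning order, and replay these calls under $\mathcal M_t$. A set found dependent is still dependent, since only contractions have occurred. A set found independent during an adoption is contained in a current $A_j$, so it is still independent. Thus every call has its recorded outcome. Elements not sent to this copy fail the first test of PICK. □

**Approximation Guarantee.** Each element appears only once in the replay, so the sampling errors can be absorbed into the objective.

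**Lemma 5.** *Let $V=f(\mathrm{OPT}_t)>0$. A copy with $V/(1-\varepsilon/4)\le\tau\le(1+\varepsilon)V$ outputs a set of expected value at least $(0.3178-O(\varepsilon))V$.*

*Proof.* Level $0$ is rebuilt every $2^H\le2n$ updates, so the estimates in use are among the last $\mathrm{poly}(n)$ computed. Each sample lies in $[0,\tau]$. By Hoeffding's inequality, with probability at least $1-\varepsilon$, each of these estimates exceeds the true derivative by an amount in $[0,2\eta]$. Assume that this happens.

Let $e_u$ be the error for $u$ in the replay, with $e_u=0$ if $u$ was not sent to the copy. The function $f'(S)=f(S)+\sum_{u\in S}e_u$ is monotone and submodular. Its optimum satisfies $V\le V'\le V+\varepsilon\tau/4$, so $V'\le\tau\le(1+\varepsilon)V'$.

Since $\partial_uF'=\partial_uF+e_u$, the replay uses exact derivatives of $F'$. The singleton tests for $f$ and $f'$ agree on non-loops, which have $f'(u)\le V'\le\tau$. Loops are rejected in either case. So Theorem 1 applies to $f'$, and returning to $f$ loses at most $\varepsilon\tau/4$. □

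Such a copy is consulted, because $w^*\le V\le kw^*$ and $(1+\varepsilon)(1-\varepsilon/4)\ge1+\varepsilon/2$.

**Query Complexity.** We bound the cost of a build and then the number of builds.

**Lemma 6.** *Fix an update. With probability at least $1-n^{-2}$, each level $h$ built during this update has $|R_h|=O((T+\log n)/\pi_h)$.*

*Proof.* We have $|R_0|\le n\le1/\pi_0$. Level $h$ is built at least once every $1/\pi_h\le2n$ updates. So $R_{h+1}$ consists of elements postponed by the latest such build and at most $1/\pi_h$ later insertions.

Condition on $Q_0,\dots,Q_{h-1}$ and on the samples used by levels below $h$. This determines $R_h$ and $\Gamma_{h-1}$ at all times. Each member of $R_h$ then belongs to $Q_h$ independently with probability at least $\pi_h/2$.

For a fixed time, consider the build of level $h$ that would run then, whether or not it is triggered. Reveal whether $v\in Q_h$ only when PICK accepts $v$. At most $T$ answers are positive. By a Chernoff bound, only $O((T+\log n)/\pi_h)$ elements are postponed, except with probability $n^{-6}$. A union bound over the levels and the last $2n+1$ times completes the proof. □

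**Lemma 7.** *In the first $t$ updates, level $h$ is built at most $3\pi_ht$ times in expectation.*

*Proof.* The schedule accounts for at most $\pi_ht$ builds. Insertions and deletions of elements of $Q_h$ account for at most $\pi_ht$ more in expectation.

In every other build, a contraction has made an independent subset of $Q_h\cap\mathcal N_t$ dependent. By submodularity of the rank function, the rank of $Q_h\cap\mathcal N_t$ has dropped as well. This rank starts at zero, and it rises only when an element of $Q_h$ is inserted, by at most one. So there are no more such builds than insertions into $Q_h$. □

Lemmas 6 and 7 give $O((T+\log n)\log n)$ expected amortized calls to PICK per copy. The failure event of Lemma 6 adds only $n^{-2}\cdot n(H+1)=O(1)$. Each call to PICK or PACK costs $k^2\,\mathrm{poly}(\log n,1/\varepsilon)$ queries. Together with Lemma 5, this proves Theorem 3.

## Dynamic Algorithm for Partition Matroids

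We now allow restorations. Here $\mathcal M$ is a partition matroid whose parts and capacities are known, and $P_1,P_2,\dots$ are the parts restricted to $\mathcal N$. Switches lower and raise capacities. The structure below does not depend on the capacities, so they may even change arbitrarily between outputs.

**Dynamic Data Structure.** Each part has $k$ *slots*. Its $l$-th slot is *open* if its current capacity and its number of live elements are both at least $l$. At most $k$ slots are open, and the feasible sets are obtained by choosing at most one live element per open slot. We extend $f$ to sets of pairs (slot, element of its part) by ignoring the slots. This preserves monotonicity and submodularity.

Fix an integer $1\le s\le k$ and put
$$m=\lceil k/s\rceil,\qquad L=\lceil3\sqrt m\rceil,\qquad\Lambda=\lfloor\log_2(16k)\rfloor+1.$$
A part and its slots are *large* if $|P_i|\ge k\Lambda n^{1-1/s}$, and *small* otherwise. We maintain a *summary* $K(G,\tau,\theta)$ for every choice of:

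- a set $G$ of at most $s$ large slots;
- a power of two $\tau$;
- a power of two $\theta_x\in[\tau/(16k),\tau]$ for each $x\in G$.

The summary is fed the live pairs $(x,v)$ with $x\in G$ and $f(v)\in[\tau/(16k),\tau]$. It consists of the picks that Lemma 2 maintains for the following rule: accept $(x,v)$ if slot $x$ has fewer than $L$ picks and $v$ has marginal value at least $\theta_x$ with respect to the previous picks.

```
Algorithm 3: OUTPUT
  split the open large slots into at most m groups of size at most s
  w* ← the largest value of a feasible singleton
  candidates of a small slot: all live elements of its part
  candidates of a slot x in group G: its picks in K(G,τ,θ),
      over all θ and all τ in [w*, 2k·w*]
  S ← ∅
  for each open slot: add to S a candidate of largest marginal value, if any
  return S
```

**Theorem 8.** *This algorithm always outputs a $\frac1{45}\sqrt{s/k}$-approximation, and makes $n^{1-1/s}\mathrm{poly}(k)$ expected queries per update. For $s=1$ the bound is $O(k^2\log^2k)$.*

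*Proof.* There are at most $n^{1/s}/\Lambda$ large slots. For fixed $\tau$, a slot therefore belongs to at most $\Lambda\sum_{a<s}n^{a/s}\le s\Lambda n^{1-1/s}$ summaries. An element has $k$ slots and is fed to $O(\log k)$ values of $\tau$. Each affected summary costs $O(s^2L^2)$ expected queries. In OUTPUT, a small slot has fewer than $k\Lambda n^{1-1/s}$ candidates, and a large slot has $O(Ls\Lambda^2n^{1-1/s})$. This gives both query bounds.

For the ratio, let $V=f(\mathrm{OPT}_t)>0$. Assign the optimal elements $o_x$ to distinct open slots $x$. Let $w_x$ be their marginal values in some fixed order, with $w_x=0$ for unused slots. Then $\sum_xw_x=V$, and every subset of the optimal elements has value at least its total weight.

Choose powers of two $\tau\in[V,2V)$ and
$$\frac{w_x+V/k}{8}<\theta_x\le\frac{w_x+V/k}{4}.$$
These choices are in the allowed ranges, and $\sum_x\theta_x\le V/2$. Let $K_G$ be the corresponding summary for each group $G$. Call a large slot *full* if it has $L$ picks in that summary.

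Let $\delta_x$ be the gain of OUTPUT at slot $x$. Then $\sum_x\delta_x=f(S)$, and each candidate $v$ of $x$ has $f(v\mid S)\le\delta_x$. Hence
$$\sum_Gf(K_G\mid S)+\sum_{x\text{ small}}f(o_x\mid S)\le Lf(S).\tag{1}$$

If $x\in G$ is not full, then $f(o_x\mid K_G)\le\theta_x$. Indeed, $o_x$ was picked, or was rejected for its marginal value, or was not fed because $f(o_x)<\tau/(16k)$. Adding the summaries and then these optimal elements to $S$, and using (1), gives
$$\sum_{x\text{ not full}}w_x\le(1+L)f(S)+V/2,$$
where the sum includes the small slots.

Each full slot contributes at least $L\theta_x$ to the value of its summary. Using (1) again,
$$L\sum_{x\text{ full}}\theta_x\le\sum_Gf(K_G)\le(m+L)f(S).$$
Since $w_x\le8\theta_x$, the two bounds yield
$$V/2\le(9+L+8m/L)f(S)\le\tfrac{47}{3}\sqrt m\,f(S).$$
Finally $m\le2k/s$, so $V\le45\sqrt{k/s}\,f(S)$. □

## Lower Bounds for Reversible Contractions

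The adversary moves through many *scenarios*, each of which opens $k$ parts. Within a scenario, most elements are nearly redundant with each other, but each open part contains one hidden *needle* that is not. Different scenarios have independent needles. The main task is to combine all scenarios into one submodular function so that each query reveals little.

**Sparse Families.** For sets $B_j$ and an index set $J$, write $B(J)=\bigcup_{j\in J}B_j$.

**Lemma 9.** *Let $s\ge1$, $\sigma=2s+1$, $D\ge2$ and $p\ge9D^8$. There are $D$-subsets $B_1,\dots,B_{p^s}$ of $[p]$ such that $|B(J)|\ge(D-\sigma)|J|$ whenever $|J|\le3D^2$.*

*Proof.* Choose the sets independently and uniformly. Fix $J$ of size $a\le3D^2$ and expose the $aD$ points of its sets one at a time. Each repeats an earlier point with conditional probability at most $3D^3/p$. So $\sigma a$ repetitions occur with probability at most
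$$\binom{aD}{\sigma a}(3D^3/p)^{\sigma a}\le(3D^4/p)^{\sigma a}\le p^{-\sigma a/2}.$$
The sum over all $J$ is at most $\sum_{a\ge1}p^{sa-\sigma a/2}=\sum_{a\ge1}p^{-a/2}<1$. □

Given $W\subseteq[p]$ and $J$, call a pair $(j,i)$ with $j\in J$ and $i\in B_j$ *shared* if $i\in W\cup B(J-j)$. Call $J$ a *$W$-core* if every $j\in J$ is in at least $2\sigma+1$ shared pairs. Let $J_W$ be the union of all $W$-cores of size at most $k$.

**Lemma 10.** *If $|J|\le3D^2$, there are at most $|W|+2\sigma|J|$ shared pairs. If $k\le D$ and $|W|\le2k^2$, then $|J_W|\le|W|$.*

*Proof.* A point lying in $\mu\ge2$ of the sets gives $\mu\le2(\mu-1)$ shared pairs. The numbers $\mu-1$ sum to at most $\sigma|J|$ by Lemma 9. A point lying in just one set gives a shared pair only if it is in $W$. This proves the first claim.

It follows that a core of size at most $3D^2$ has size at most $|W|$. A union of cores is a core. Form $J_W$ by adding one core of size at most $k$ at a time. Each step gives a core of size at most $|W|+k\le3D^2$, and hence of size at most $|W|$. □

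**Combining Scenarios.** The next lemma is the truncation idea of Balcan and Harvey (2011).

**Lemma 11.** *Let $g(S,J)$ be jointly submodular and nondecreasing in $S$. Suppose $g(\emptyset,\emptyset)=0$ and $g(\emptyset,J)\ge|J|$ for $|J|\le2k$. Then*
$$f(S)=\min\Big\{k,\ \min_{|J|\le k}g(S,J)\Big\}$$
*is monotone and submodular, and $f(\emptyset)=0$.*

*Proof.* Only submodularity needs an argument. We have $f(S)\le g(S,J)$ for all $|J|\le2k$, since $g(S,J)>k$ when $k<|J|\le2k$. If $f(S)=k$ or $f(S')=k$, the submodular inequality follows from monotonicity. Otherwise, let $J$ and $J'$ attain the two minima. Then
$$f(S)+f(S')\ge g(S\cup S',J\cup J')+g(S\cap S',J\cap J')\ge f(S\cup S')+f(S\cap S').\qquad\square$$

A *probe* asks whether a specified needle equals a specified element. A positive answer *finds* the needle.

**Observation 12.** *Suppose the needles are independent and each is uniform in a known set of size $q$. The expected number of needles found is at most $4/q$ times the expected number of probes.*

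*Proof.* Each of the first $\lceil q/2\rceil$ probes to a needle not yet found succeeds with conditional probability at most $2/q$. Any other needle that is found has received more than $q/2$ probes. □

**Partition Matroids.** Let $s\ge2$, $k\ge49s$, $p\ge9k^8$, $q=p^{s-1}$ and $n=pq$. Split $\mathcal N$ into parts $P_1,\dots,P_p$ of size $q$. Take $B_1,\dots,B_n$ from Lemma 9 with $D=k$. For each $j$ and each $i\in B_j$, choose a needle $u_{j,i}\in P_i$, and let $O_j=\{u_{j,i}:i\in B_j\}$.

Put $\ell=\lceil\sqrt{k/(2\sigma+1)}\rceil\ge2$ and $c=(k-2\sigma-1)(\ell-1)$. For $X\subseteq P_i$, write $y=\max\{\ell-|X|,0\}$ and $J_i=\{j\in J:i\in B_j\}$. Define
$$h_i(X,J)=\begin{cases}\ell-y&\text{if }J_i=\emptyset,\\ \ell-y/\ell&\text{if }J_i=\{j\}\text{ and }u_{j,i}\notin X,\\ \ell&\text{otherwise,}\end{cases}$$
and
$$g(S,J)=\sum_ih_i(S\cap P_i,J)-c|J|.$$

**Lemma 13.** *For every choice of needles, $g$ satisfies the hypotheses of Lemma 11. The resulting $f$ has singleton values at most $1$ and the following properties.*

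1. *$f(O_j)\ge k-\sigma$.*
2. *If $S\subseteq\bigcup_{i\in B_j}P_i$ and $|S|\le k$, then $f(S)\le5\sqrt{sk}+|S\cap O_j|$.*
3. *Any value of $f$ can be computed with $2k^4$ probes.*

*Proof.* Let $\chi$ be the indicator of $y>0$. The marginal value of an element in $h_i$ is $\chi$ in the first case and $0$ in the third. In the second case it is $y/\ell\le\chi$ for the needle and $\chi/\ell$ for any other element. As $(X,J)$ grows, $y$ does not increase and we never return to an earlier case. So these marginals are nonnegative and nonincreasing in both arguments.

For fixed $X$, the marginal value of an index $j$ with $i\in B_j$ is at least $y(1-1/\ell)$ if $J_i=\emptyset$. It lies in $[0,y/\ell]$ if $|J_i|=1$, and it is $0$ if $|J_i|\ge2$. Since $\ell\ge2$, it is nonincreasing in $J$. Thus $h_i$ is monotone and jointly submodular.

Clearly $g(\emptyset,\emptyset)=0$ and $g(\{v\},\emptyset)=1$. For $|J|\le2k$, Lemma 9 gives
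$$g(\emptyset,J)\ge(\ell-1)|B(J)|-c|J|\ge(\ell-1)(\sigma+1)|J|\ge|J|.\tag{2}$$

For Property 1, let $|J|\le k$. If $j\in J$, every part indexed by $B_j$ contributes $\ell$ rather than $\ell-1$, so (2) gives $g(O_j,J)\ge k$. If $j\notin J$, every part indexed by $B_j\setminus B(J)$ contributes $1$. Lemma 9 then gives
$$g(O_j,J)\ge(\ell-2)|B(J)|+|B(J+j)|-c|J|\ge k-\sigma.$$

For Property 2,
$$f(S)\le g(S,\{j\})\le(2\sigma+1)(\ell-1)+k/\ell+|S\cap O_j|.$$
The first two terms sum to at most $2\sqrt{k(4s+3)}\le5\sqrt{sk}$.

For Property 3, let $W$ index the parts that meet $S$. If $|W|>2k^2$, then for every $|J|\le k$ at least $k$ of these parts lie outside $B(J)$. Each contributes at least $1$, so $f(S)=k$ by (2).

Otherwise, every minimizing $J$ is a $W$-core. Indeed, if $j\in J$ were in at most $2\sigma$ shared pairs, removing it would lower $\sum_ih_i$ by at least $(k-2\sigma)(\ell-1)>c$. So it suffices to minimize over subsets of $J_W$. This set does not depend on the needles, and it has size at most $2k^2$ by Lemma 10.

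It remains to learn whether $u_{j,i}\in S$ for $j\in J_W$ and $i\in B_j$. The answer matters only if $|S\cap P_i|<\ell$, so $2k^2\cdot k\cdot\ell\le2k^4$ probes suffice. □

**Theorem 14.** *Let $s\ge2$, $k\ge49s$ and $n=p^s$ with $p\ge9k^8$. Any algorithm with ratio $7\sqrt{s/k}$ for partition matroids under contractions and restorations makes at least $n^{1-1/s}/(48k^5)$ expected amortized value queries on some instance. This holds without deletions, and even if the matroid and all updates are known in advance.*

*Proof.* Choose the needles independently and uniformly. Give each part capacity one and one switch. Contract all switches and insert all elements. Then, for $j=1,\dots,n$, restore the switches indexed by $B_j$ and contract them again. There are at most $3kn$ updates, and the rank never exceeds $k$.

Let $S_j$ be the output when all parts of scenario $j$ are open. By Property 1,
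$$\mathbb Ef(S_j)\ge7\sqrt{s/k}\,(k-\sigma)\ge6\sqrt{sk}.$$
Property 2 gives $\mathbb E|S_j\cap O_j|\ge1$.

Let $Q$ be the expected total number of value queries. Simulate them by Property 3, and use $k$ further probes to test each $S_j$. This finds at least $n$ needles in expectation. Observation 12 gives $n\le(4/q)(2k^4Q+kn)$. Since $q\ge8k$, we obtain $Q\ge nq/(16k^4)$. Some fixed choice of needles attains this bound, and dividing by $3kn$ proves the theorem. □

Theorem 8, together with Theorem 14 applied at $s+1$, gives the trade-off stated in the introduction. The uncontracted matroid can have rank as small as $9k^8$. Taking $s=\lfloor\sqrt k\rfloor$ therefore rules out a constant ratio even with $\mathrm{poly}(\mathrm{rank}(\mathcal M),\log n)$ queries per update.

**General Matroids.** If the parts of different scenarios may overlap, the gap grows from $\sqrt k$ to $k$.

**Theorem 15.** *For every $k\ge12$ and infinitely many $n$, any algorithm with ratio $12/k$ for binary matroids under contractions and restorations makes $\Omega(n^{1/8}/k^4)$ expected amortized value queries on some instance.*

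*Proof.* Let $q\ge8k$, $D=kq$ and $n=9D^8$. Apply Lemma 9 with $s=1$, $\sigma=3$ and $[p]=\mathcal N$. Split each $B_j$ into $k$ blocks of size $q$. Choose an independent uniform needle in each block, and let $O_j$ be the $k$ needles of $B_j$.

Give each block its own switch, represented by a unit vector over $\mathbb F_2$. Represent an element by the sum of the switches of the blocks containing it. When exactly the switches of $B_j$ are uncontracted, a feasible set is a subset of $B_j$ with at most one element per block. Use the update sequence of Theorem 14, which now has length at most $4kn$.

Define the jointly submodular function
$$g(S,J)=\Big|S\cup\bigcup_{j\in J}(B_j\setminus O_j)\Big|+\frac{|S|}{k}-(D-k-7)|J|.$$
The difference between the total size of a family and the size of its union cannot increase when its members shrink. Lemma 9 therefore gives $g(\emptyset,J)\ge4|J|$ for $|J|\le2k$, so Lemma 11 defines $f$. The same argument, applied to $J\cup\{j\}$, gives $g(O_j,J)\ge k-3$. Hence $f(O_j)\ge k-3$. A set $S$ that is feasible in scenario $j$ has $f(S)\le g(S,\{j\})\le8+|S\cap O_j|$.

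If $|S|>k^2$, then $f(S)=k$. Otherwise every minimizer is an $S$-core, since removing an index with at most six shared pairs shrinks the union by at least $D-k-6$. The sets $B_j\setminus O_j$ have known size. To evaluate $g(S,J)$ for all $J\subseteq J_S$, it is therefore enough to know which shared pairs $(j,v)$ of $J_S$ have $v\in O_j$. By Lemma 10, this takes at most $|S|+6|J_S|\le7k^2$ probes.

The ratio $12/k$ forces $\mathbb Ef(S_j)\ge9$, so $\mathbb E|S_j\cap O_j|\ge1$. As before, $n\le(4/q)(7k^2Q+kn)$. Thus $Q\ge nq/(56k^2)$, and the amortized cost is $\Omega(q/k^3)=\Omega(n^{1/8}/k^4)$. □

## A Space Lower Bound for Streams with Deletions

Finally, we return to a fixed constraint and count bits of memory. Closing a part is now simulated by deleting its elements. Deleting all but a portion of the input that is revealed late is a device from lower bounds for matching (Dark and Konrad 2020).

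**Theorem 16.** *Let $s\ge2$, $k\ge900s$ and $n=p^s$ with $p\ge9k^8$. There is a fixed $f$ with the following property. Suppose a one-pass algorithm reads insertions and deletions and, with probability at least $2/3$, returns a set of live elements that is a $30\sqrt{s/k}$-approximation under the constraint $|S|\le k$. Then it uses at least $n^{1-1/s}/(k+1)$ bits, even if it knows $f$.*

*Proof.* Use the function of Lemma 13. If part $i$ occurs in $d_i$ scenarios, assign its needles cyclically, so that each of its elements is a needle at most $d_i/q+1$ times.

Insert a uniformly random set $X\subseteq\mathcal N$, whose indicator bits we denote by $X_v$. Let $\Pi$ be the resulting memory, of $\beta$ bits, and let $\rho$ be the algorithm's random string. For $v\in P_i$, put
$$\iota(v)=I(X_v;\Pi\mid\rho,X\setminus P_i).$$
The bits $X_v$ are independent, so $\sum_{v\in P_i}\iota(v)\le\beta$.

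Fix $j$. Delete $X'=X\setminus\bigcup_{i\in B_j}P_i$, and let $S$ be the output. With probability at least $5/6$ we have $|X\cap O_j|\ge k/4$. Singleton values are at most $1$, so Property 1 then gives $f(X\cap O_j)\ge k/4-\sigma\ge k/5$. If the algorithm also succeeds, then $f(S)\ge6\sqrt{sk}$, and Property 2 gives $|S\cap O_j|\ge\sqrt{sk}\ge4$.

Thus, with probability at least $1/2$, the set $S\cap O_j$ has at least four elements and is contained in $X$. This event would have probability at most $2^{-4}$ if $S$ and $X\cap O_j$ were independent. Data processing for relative entropy gives $I(X\cap O_j;S)\ge\frac12\cdot4-1=1$.

The output is determined by $(\Pi,\rho,X')$, and $X\cap O_j$ is independent of $(\rho,X')$. Therefore
$$1\le I(X\cap O_j;\Pi\mid\rho,X')\le\sum_{i\in B_j}\iota(u_{j,i}).$$
The last step uses the chain rule and the fact that conditioning on further independent input bits cannot decrease any term. Summing over $j$ and using $\sum_id_i=kn$, we get
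$$n\le\sum_i(d_i/q+1)\beta=(k+1)p\beta.$$
Hence $\beta\ge q/(k+1)$. □

## Conclusion

Permanent contractions preserve the ratio $0.3178-\varepsilon$ at a polylogarithmic extra cost. Once contractions can be undone, algorithms with $n^{o(1)}$ value queries per update are limited to ratio $\Theta(1/\sqrt k)$ for partition matroids and $\Theta(1/k)$ in general.

We have not treated non-monotone functions or optimized the polynomial factors in $k$. We also have no algorithm matching Theorem 16. The matroid in Theorem 15 has large rank before contraction, and it remains open whether every matroid admits ratio $\Omega(1/\sqrt k)$ with $\mathrm{poly}(\mathrm{rank}(\mathcal M),\log n)$ queries per update.
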